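# Nearly exact certificates of uniqueness for good K-means clusterings

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Model-free upper and lower bounds on the distance from a clustering to its competitors.
- No eigengap is needed, and the running time is nearly linear in the sample size.
- On mixture data the two bounds nearly agree, at a separation independent of dimension and sample size.
- The error that persists for large samples is at most doubly exponentially small in the separation.

**Abstract.** Given a clustering of $n$ points in $\mathbb R^d$, how different can an equally good clustering be? Meilă bounded this radius spectrally, and Meilă and Zhang bounded it by semidefinite programming. We give a computable, model-free bound that corrects and sharpens the spectral theorem, together with a computable lower bound. For a class of sub-Gaussian mixtures with separation $\Delta$ above a constant, it certifies that every good fixed point of Lloyd's algorithm is within $O\{d\log n/n+\exp(-e^{c\Delta^2})\}$ of the optimum. The second term is absent once $\Delta^2\ge C\log\log d$. For competitors of slightly higher cost, the bound matches the true radius up to a factor close to 1 and the same additive error. By contrast, in a two-Gaussian example the spectral bound stays above $c/\Delta^2$ and the semidefinite bound above $e^{-\Delta^2/7}$. A lower bound for low-degree polynomials gives evidence that efficient methods cannot avoid the doubly exponential term when $n\ll d^2$.

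*Keywords:* K-means clustering, cluster validation, optimality interval, margin, model free

## 1. Motivation

A clustering algorithm returns one partition, and the user would like to know whether a very different partition fits the data equally well. Meilă [18] showed that this can sometimes be ruled out from the data alone. If the cost of the clustering is close to the spectral lower bound, relative to an eigengap, then the optimal clustering is nearby. The Sublevel Set method [17,19] replaces the spectral relaxation by a semidefinite program (SDP).

Neither method reports how loose its answer is. When clusters overlap, even slightly, both can leave a constant fraction of the labels in doubt, however large the sample.

This paper closes most of that gap. A change of clustering has two effects on the cost. Moving points between fixed centers has a price that can be read off the data. Recomputing the centers then returns a gain. If the gain is known to be small, only points near the cluster boundaries can contribute to it, and an eigenvalue computation on those points shows that it is smaller still. Repeating this argument leaves little more than a sorting problem.

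Section 2 fixes notation and previews the results. Section 3 proves the model-free theorem, and Section 4 extends it to other costs. Section 5 shows that the bound is nearly exact on mixtures. Section 6 reviews earlier work, Section 7 compares the bounds on an example, and Section 8 discusses limitations. The longer proofs are in the Appendix.

## 2. Definitions and representations

The data $z_1,\dots,z_n\in\mathbb R^d$, after centering, form the rows of $Z$. A clustering has $K$ nonempty clusters $C_1,\dots,C_K$, where $2\le K<n$. We identify it with the $n\times K$ matrix $X$ of normalized cluster indicators and put $P=XX^\top$.

Point $i$ has label $k(i)$. Cluster $k$ has size $n_k$ and mean $\mu_k$. We write $n_{\min}=\min_k n_k$, $p_{\min}=n_{\min}/n$ and $p_{\max}=\max_k n_k/n$. Primes refer to a second clustering $X'$, whose labels are $l(i)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

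### 2.1. Distances between clusterings

The misclassification error $d_{ME}(X,X')$ is the fraction of points with $k(i)\ne l(i)$, minimized over the numberings of the clusters of $X'$. We also use
$$\xi(X')=K-\operatorname{tr}PP'=\|(I-P')P\|_F^2=\|P'(I-P)\|_F^2 .$$

### 2.2. The K-means cost and the spectral bound

The residuals $r_i=z_i-\mu_{k(i)}$ are the rows of $R=(I-P)Z$, and the cost is $\mathcal D(X)=\|R\|_F^2$. For $\tau\ge0$ define
$$\mathcal S_\tau=\{X':\mathcal D(X')\le\mathcal D(X)+\tau\},\qquad \operatorname{rad}(\tau)=\max_{X'\in\mathcal S_\tau}d_{ME}(X,X').$$
Every optimal clustering satisfies $d_{ME}(X,X^{\rm opt})\le\operatorname{rad}(0)$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $ZZ^\top$, and let $\mathcal D^*=\sum_{j\ge K}\sigma_j$. If $\sigma_{K-1}>\sigma_K$, let $\Pi$ project on the $K-1$ leading eigenvectors. By [18, Theorem 1], every clustering satisfies
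$$K-1-\operatorname{tr}\Pi P\le\frac{\mathcal D(X)-\mathcal D^*}{\sigma_{K-1}-\sigma_K}.\tag{1}$$
Put
$$\delta=\frac{\mathcal D(X)+\tau/2-\mathcal D^*}{\sigma_{K-1}-\sigma_K},\qquad \epsilon=2\delta\Big(1-\frac{\delta}{K-1}\Big).$$
The main theorem of [18], Theorem 3 there, concerns $\tau=0$. It states that $d_{ME}(X,X^{\rm opt})\le\epsilon p_{\max}$ if $\delta\le(K-1)/2$ and $\epsilon\le p_{\min}$.

We assume that the distances $\Delta_{kl}=\|\mu_k-\mu_l\|$, $k\ne l$, are positive. Otherwise $PZ$ has rank at most $K-2$, so $\delta\ge1$ and that theorem does not apply either.

### 2.3. Margins

In any expression indexed by a pair $(i,l)$, it is understood that $k=k(i)$ and $l\ne k$. The price of moving point $i$ to cluster $l$, with the centers held fixed, is
$$g_{il}=\|z_i-\mu_l\|^2-\|r_i\|^2=\Delta_{kl}^2-2\langle r_i,\mu_l-\mu_k\rangle .$$
The *margin* of point $i$ is $g_i=\min_lg_{il}$. With the margins in increasing order, define for $s\ge0$
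$$N(s)=\max\{0\le m\le n:\ g_{(1)}+\dots+g_{(m)}\le s\}.$$
This is the largest number of points that can be moved on a budget $s$.

The signed distance from $z_i$ to the bisector of $\mu_k$ and $\mu_l$ is $x_{il}=g_{il}/(2\Delta_{kl})$. We call $X$ *$\kappa$-stationary* if all $x_{il}\ge-\kappa$. Fixed points of Lloyd's algorithm are $0$-stationary.

### 2.4. Summary of results

> **Imprecise version of Theorem 1.** For any data and any sufficiently good $X$, we have $N(\tau)\le n\operatorname{rad}(\tau)\le N(\tau+\hat H)$. The number $\hat H$ is obtained from $O(\log n)$ eigenvalue computations.

> **Imprecise version of Theorem 2.** On mixtures with separation $\Delta$, this upper bound on $\operatorname{rad}(\tau)$ is exact up to a factor close to 1 and an additive error $O\{d\log n/n+\exp(-e^{c\Delta^2})\}$.

> **Imprecise version of Theorem 3.** When $n\ll d^2$, low-degree polynomials cannot distinguish a Gaussian mixture from data whose radius is at least $\exp(-e^{\Delta^2/6})$.

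## 3. The margins determine how far a good clustering can move

We proceed in three steps. We first bound $\xi$ on $\mathcal S_\tau$. We then match the clusters and obtain a rough bound on the gain from recentering. Finally we shrink that bound.

**Lemma 1.** *Every $X'\in\mathcal S_\tau$ satisfies $\xi(X')\le\min(\xi_1,\xi_2)$, where*

*(i) $\xi_1=2\epsilon$ if $\sigma_{K-1}>\sigma_K$ and $\delta\le(K-1)/2$, and $\xi_1=\infty$ otherwise;*

*(ii)* $\displaystyle \xi_2=\inf_{\theta>0}\frac1\theta\Big\{\tau+\sum_i\max_l\Big(\frac{\|R\|^2+\theta}{n_k}+\frac{\Delta_{kl}^2}2-g_{il}\Big)_+\Big\}.$

The second bound uses no eigengap, so it remains useful when the centers are collinear. From now on $\xi_0$ is any upper bound for $\xi$ on $\mathcal S_\tau$, by default $\min(\xi_1,\xi_2)$. Set
$$\beta=(1-p_{\min})\xi_0,\qquad \nu_k=(1-2\beta)n_k,\qquad\nu=\min_k\nu_k .$$

Given a numbering of the clusters of $X'$, let $S=\{i:l(i)\neq k(i)\}$ and $h_k=\mu_k'-\mu_k$. The price and the gain are
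$$G=\sum_{i\in S}g_{i,l(i)},\qquad H=\sum_kn_k'\|h_k\|^2 .$$
Both $\mathcal D(X)+G$ and $\mathcal D(X')+H$ equal $\sum_i\|z_i-\mu_{l(i)}\|^2$. Hence
$$\mathcal D(X')-\mathcal D(X)=G-H.\tag{2}$$

**Lemma 2.** *If $\beta<1/2$, the clusters of any $X'\in\mathcal S_\tau$ can be numbered so that*
$$n_k'\ge\nu_k\ \text{ for all }k,\qquad \frac{|S|}n\le\frac{\xi_0p_{\max}}{2(1-\beta)},\qquad H\le H_0:=8\xi_0(\tau+3K\|R\|^2).$$

Fix $\gamma\in(0,1)$. For $\rho>0$ define
$$q_{il}=\gamma g_{il}-\rho\Delta_{kl},\qquad u_{il}=\max(q_{il},\rho\Delta_{kl}),\qquad v_{il}=\Big(\frac{e_l}{\sqrt{\nu_l}}-\frac{e_k}{\sqrt{\nu_k}}\Big)\otimes r_i\in\mathbb R^{Kd},$$
where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Call $(i,l)$ *active* if $q_{il}<2\rho\|r_i\|$, and put
$$\lambda(\rho)=\Big\|\sum_{(i,l)\text{ active}}\frac{v_{il}v_{il}^\top}{4u_{il}}\Big\|,\qquad b(\rho)=\sum_i\max_l(u_{il}-q_{il}).$$

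**Lemma 3.** *Let $\beta<1/2$, and let $X'\in\mathcal S_\tau$ be numbered as in Lemma 2. If $H\le\nu\rho^2$ and*
$$\gamma\tau+b(\rho)<\{1-\gamma-\lambda(\rho)\}\,\nu\rho^2/4,\tag{3}$$
*then $H\le\nu(\rho/2)^2$.*

**Proof.** Subtracting $0=\sum_i\langle r_i,h_{k(i)}\rangle$ from $H=\sum_i\langle z_i-\mu_{l(i)},h_{l(i)}\rangle$ gives
$$H=\sum_{i\in S}\{\phi_i+\langle\mu_{k(i)}-\mu_{l(i)},h_{l(i)}\rangle\},\qquad\phi_i=\langle r_i,h_{l(i)}-h_{k(i)}\rangle .$$
Since $n_k'\ge\nu$, we have $\|h_k\|\le\rho$ for all $k$. Therefore $\phi_i\le2\rho\|r_i\|$ and
$$H-\gamma G\le\sum_{i\in S}(\phi_i-q_{i,l(i)}).$$
Inactive pairs contribute at most zero. For active pairs use $\phi_i\le\phi_i^2/(4u_{il})+u_{il}$.

Now $\phi_i=\langle v_{i,l(i)},\tilde h\rangle$, where $\tilde h=(\sqrt{\nu_k}\,h_k)_k$ satisfies $\|\tilde h\|^2\le H$. Thus $H-\gamma G\le\lambda(\rho)H+b(\rho)$. By (2), $G\le\tau+H$, so
$$\{1-\gamma-\lambda(\rho)\}H\le\gamma\tau+b(\rho).$$
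Condition (3) makes the factor on the left positive and gives the claim. □

Condition (3) does not involve $X'$, so it can be tested.

> **Computing $\hat H$.** Start from $\rho=\sqrt{H_0/\nu}$. While $\rho>0$ and (3) holds, halve $\rho$, at most $\lceil\log_2n\rceil$ times. Return $\hat H=\nu\rho^2$.

**Theorem 1.** *Let $X$ be a clustering of an arbitrary data set, and let $\tau\ge0$ and $\gamma\in(0,1)$. If $\beta<1/2$, then*
$$\frac{\min\{N(\tau),\lfloor n_{\min}/2\rfloor\}}n\ \le\ \operatorname{rad}(\tau)\ \le\ B(\tau):=\min\Big\{\frac{\xi_0p_{\max}}{2(1-\beta)},\ \frac{N(\tau+\hat H)}n\Big\}.$$
*In particular, $d_{ME}(X,X^{\rm opt})\le B(0)$.*

**Proof.** Let $X'\in\mathcal S_\tau$. Lemma 2 gives the first term of $B$. Lemmas 2 and 3 give $H\le\hat H$, so $G\le\tau+\hat H$ by (2). Since $G$ is at least the sum of the $|S|$ smallest margins, $|S|\le N(\tau+\hat H)$.

For the lower bound, let $m$ be its numerator. The partial sums of the sorted margins form a convex sequence starting at 0, so $g_{(1)}+\dots+g_{(m)}\le\tau$. Move these $m$ points to their cheapest other clusters. Every cluster keeps at least half its points, so the result is a clustering at distance exactly $m/n$. It belongs to $\mathcal S_\tau$ by (2). □

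**Comparison with [18].** The hypothesis $\epsilon\le p_{\min}$ gives $\beta\le2\epsilon(1-p_{\min})<1/2$, except in the single case $\epsilon=p_{\min}=1/2$. Theorem 1 also applies whenever $\delta\le(K-1)/2$ and $\epsilon\le1/4$, however small $p_{\min}$ is. In both cases the first term of $B(0)$ is at most
$$\frac{\epsilon p_{\max}}{1-2\epsilon(1-p_{\min})}.$$

This is the bound stated in [18] times $1+O(\epsilon)$, and some such correction is necessary. Take the data $-1,-1,0,1,1$ and the clusters $\{-1,-1,0\}$, $\{1,1\}$. Then $\delta=1/6$, $\epsilon=5/18\le p_{\min}$ and $\epsilon p_{\max}=1/6$. Yet the mirror image is an optimal clustering at distance $1/5$, and a small shift of the middle point makes it the only optimum. The slip is in [18, Lemma 1], which asserts $\xi\le\epsilon$, whereas here $\xi=2\epsilon$.

The main improvement comes from the second term of $B$, as Sections 5 and 7 show.

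**Running time.** The expression defining $\xi_2$ is convex and piecewise linear in $1/\theta$, so sorting finds its infimum. Counting a symmetric eigenvalue problem as cubic, the whole computation takes $O\{(nKd^2+K^3d^3)\log n\}$ arithmetic operations.

## 4. Extension to weighted data and other quadratic costs

The upper bound also holds for points with weights $w_i>0$. Replace all cardinalities by total weights, and all sums and means over points by weighted ones. Multiply row $i$ of $Z$, of $R$, of $\mathbf 1$ and of the unnormalized indicators by $\sqrt{w_i}$. Define
$$N(s)=\max\Big\{\sum_iw_if_i:\ f\in[0,1]^n,\ \sum_iw_if_ig_i\le s\Big\}.$$
With these substitutions, the proofs of Lemmas 1–3 and of the upper bound are unchanged.

Now consider any cost $C_0-\operatorname{tr}X^\top A_0X$ with $A_0$ symmetric, as in [18, Theorem 5]. Choose $a$ with $A_0+aI\succeq0$, and choose points such that $(A_0+aI)_{ij}=\sqrt{w_iw_j}\langle z_i,z_j\rangle$. Since $\operatorname{tr}X^\top X=K$, the cost differs by a constant from the weighted K-means cost of these points. The upper bound therefore covers kernel K-means and the Normalized Cut.

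## 5. On mixtures the bound is nearly exact

Theorem 1 is valid without a model. We now use a model to measure how tight it is. Since $B$ is unchanged by translating the data or by a change of units, we normalize the noise level.

Let $z_i=m_{c(i)}+y_i$, where the fixed labels $c(i)$ define a clustering $X^\circ$ with sizes $n_k^\circ\ge\pi_0n$. Put $\Delta=\min_{k\ne l}\|m_k-m_l\|$. The $y_i$ are independent. We assume that for some $L\ge1$, all unit vectors $u,v$ and all intervals $I$,
$$\mathbb E\,e^{\langle y_i,v\rangle^2}\le2,\qquad \mathbb E\Big[\Big(1+\frac{\|y_i\|}{\sqrt d}\Big)e^{\langle y_i,v\rangle^2}\mathbb 1\{\langle y_i,u\rangle\in I\}\Big]\le L|I|.\tag{4}$$
The second condition prevents mass from concentrating near a hyperplane. Centered Gaussians with covariances between $s_0^2I_d$ and $I_d/4$ satisfy (4) with $L=O(1/s_0)$; see the Appendix. The clusters may have different shapes, and their centers may be collinear.

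Define
$$\alpha_\Delta=\begin{cases}0&\text{if }\log d\le e^{\Delta^2/3200},\\ \exp(-e^{\Delta^2/3200})&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\gamma\in(0,1/8]$. There are an absolute constant $C$ and a constant $C'=C'(\gamma,\pi_0)$ with the following property. Suppose that*
$$\Delta^2\ge C\Big(\frac1{\gamma\pi_0}+\log L\Big),\qquad n\ge C'd\log n .$$
*Then, with probability at least $1-1/n$, the following holds simultaneously for all $\kappa\in[0,1]$, all $\tau\in[0,n/C']$ and all $\kappa$-stationary $X$ with $\mathcal D(X)\le\mathcal D(X^\circ)+n/C'$. Theorem 1 applies, and with $\alpha=d\log n/n+\kappa+\alpha_\Delta$,*
$$B(0)\le C'\alpha,\qquad \operatorname{rad}(\tau)\le B(\tau)\le(1+8\gamma)\operatorname{rad}(\tau)+C'\alpha .$$

The separation required does not depend on $n$ or $d$, so a constant fraction of the points may lie closer to another component than to their own. If in addition $\alpha_\Delta=0$, a good fixed point of Lloyd's algorithm is certified to differ from the optimum in only $O(d\log n)$ points.

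## 6. Existing work on model-free guarantees

The closest results are the spectral bound [18] and the Sublevel Set bound [17,19]. The latter uses the Peng–Wei relaxation [20], whose feasible set $\mathcal X$ consists of the positive semidefinite, entrywise nonnegative $Y$ with $Y\mathbf 1=\mathbf 1$ and $\operatorname{tr}Y=K$. It computes
$$\xi_{SDP}=\max\{K-\operatorname{tr}PY:\ Y\in\mathcal X,\ \operatorname{tr}(I-Y)ZZ^\top\le\mathcal D(X)\}.$$
Using [16], it concludes that $\operatorname{rad}(0)\le\xi_{SDP}\,p_{\max}$, provided this number is at most $p_{\min}$. If the SDP has been solved, we may take $\xi_0=\xi_{SDP}$, and then $B(0)\le\xi_{SDP}\,p_{\max}$ whenever $\beta<1/2$. Section 7 shows a large improvement without solving it.

Certificates of exact optimality come from the same relaxation [7,13] or from linear programs [2]. The proximity condition of [13] requires an empty band around each bisector, and that paper shows that some such band is necessary for the Peng–Wei relaxation to be tight. The stability bounds of Li and Cao [12] assume that the clusters lie in disjoint balls.

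The idea that little mass near the boundaries makes K-means stable appears in the work of Levrard [11]; see also Le Gouic and Paris [10]. Their conditions refer to the unknown optimal centers, and so are not certificates. Lyu, Xiao and Jia [14] screen boundary points to obtain local optimality under two-point moves.

Several of our tools are borrowed. The expansion behind Lemma 1(ii) follows the SDP analyses of Fei and Chen [5] and Giraud and Verzelen [6]. The distance bound in Lemma 2 is a variant of [16]. Discarding inactive pairs is in the spirit of safe screening [4], and repeated halving resembles localization in empirical process theory [8]. Theorem 3 combines quiet planting [1], hidden-direction distributions [3] and a standard Hermite computation [9,15].

## 7. Two overlapping Gaussians

Let $\mathbb P_0$ be the law of $n$ independent points from the equal mixture of two Gaussians with identity covariance and means $(\pm\Delta/2,0,\dots,0)$. Let $X_0$ split the points by the sign of their first coordinate. We fix a sufficiently large $\Delta$ and let $n\to\infty$ with $d\log n=o(n)$. All bounds refer to $X=X_0$, $\tau=0$ and $\gamma=1/8$.

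### 7.1. The three bounds compared

**Proposition 1.** *There are absolute constants $c,C>0$ such that, with $\mathbb P_0$-probability tending to 1,*
$$\delta\ge c/\Delta^2,\qquad \xi_{SDP}\,p_{\max}\ge e^{-\Delta^2/7},\qquad B(0)\le C\exp(-e^{c\Delta^2}).$$
*If $\log d\le e^{c\Delta^2}$, then $B(0)\to0$ in probability.*

The bound of [18] is at least $\delta/2$ here whenever it exists. Thus the spectral bound is at best polynomially small in $\Delta$, and the SDP bound is at best exponentially small in $\Delta^2$. The new bound is doubly exponentially small.

### 7.2. Evidence that the doubly exponential term is necessary

**Theorem 3.** *Suppose also that $J=J_n\ge1$ satisfies $nJ=o(d^2)$. There is a law $\mathbb P_1$ for the data such that:*

*(i) with $\mathbb P_1$-probability tending to 1, the clustering $X_0$ has $\operatorname{rad}(0)\ge\exp(-e^{\Delta^2/6})$;*

*(ii) uniformly over polynomials $f$ of degree at most $J$ in the data, $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.*

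A model-free bound must be valid under $\mathbb P_1$ too. By (i), one that falls below $\exp(-e^{\Delta^2/6})$ with high probability under $\mathbb P_0$ would distinguish the two laws. By (ii), when $n=d^{3/2}$ for instance, polynomials of degree $d^{0.4}$ do not separate them. The low-degree heuristic [9] then predicts that no polynomial-time test does. That last step is a conjecture and is not part of the theorem.

## 8. Discussion

For well-clustered data, the extent of the set of good clusterings is essentially given by the sorted margins. The user can check how accurate this description is by comparing the two sides of Theorem 1.

Our comparisons are theoretical. We have not optimized the constants or run experiments. The constants multiplying $\Delta^2$ in Theorems 2 and 3 do not match, and we have not shown that the term $d\log n/n$ is necessary. The extension in Section 4 is valid for graphs, but Theorem 2 does not address its tightness on random graph models.

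## Appendix

**Proof of Lemma 1.** (i) Write $P=YY^\top+\mathbf 1\mathbf 1^\top/n$, where $Y$ has $K-1$ orthonormal columns, and define $Y'$ likewise. Let $s_j$ be the singular values of $Y^\top Y'$. Then $\sum_js_j^2=K-1-\xi$, and the $K-1$ largest eigenvalues of $YY^\top+Y'Y'^\top$ are $1+s_j$. Since $\Pi\mathbf 1=0$, inequality (1) and Ky Fan's maximum principle give
$$2(K-1)-2\delta\le\operatorname{tr}\Pi(P+P')\le\sum_j(1+s_j).$$
By Cauchy–Schwarz, $K-1-\xi\ge(K-1-2\delta)^2/(K-1)$, which is $\xi\le2\epsilon$.

(ii) Put $F=(I-P')PZ$. From $Z=PZ+R$ and $R=(I-P)R$ we get
$$\mathcal D(X')-\mathcal D(X)=\|F\|_F^2+2\langle F,R\rangle-\|P'R\|_F^2,\qquad\|P'R\|_F^2\le\xi\|R\|^2.\tag{A.1}$$
Let $f_{il}$ be the fraction of $C'_{l(i)}$ that lies in $C_l$. Row $i$ of $F$ is $\sum_lf_{il}(\mu_k-\mu_l)$, and $\|F\|_F^2$ is the cost of $X'$ on the points $\mu_{k(i)}$. Summing over pairs with $l\ne k(i)$,
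$$\xi=\sum\frac{f_{il}}{n_k},\qquad\|F\|_F^2=\frac12\sum f_{il}\Delta_{kl}^2,\qquad2\langle F,R\rangle=\sum f_{il}(g_{il}-\Delta_{kl}^2).$$
Hence
$$\theta\xi\le\tau+\sum f_{il}\Big(\frac{\|R\|^2+\theta}{n_k}+\frac{\Delta_{kl}^2}2-g_{il}\Big).$$
The claim follows because $f_{il}\ge0$ and $\sum_lf_{il}\le1$. □

**Proof of Lemma 2.** Let $n_{kl}=|C_k\cap C_l'|$, let $X_{:k}$ be column $k$ of $X$, and put
$$\xi^{(k)}=\|(I-P')X_{:k}\|^2=\sum_{l=1}^K\frac{n_{kl}}{n_k}\Big(1-\frac{n_{kl}}{n_l'}\Big).$$
These numbers sum to $\xi$. The matrix $(I-P')P$ annihilates $\mathbf 1$, and the part of $X_{:k}$ orthogonal to $\mathbf 1$ has squared norm $1-n_k/n$. Thus $\xi^{(k)}\le\beta$.

So each $k$ has an $l$ with $n_{kl}/n_l'\ge1-\beta>1/2$. Different $k$ have different $l$, and we number the clusters so that $l=k$. Then $n_{kl}/n_l'\le\beta$ for $l\ne k$, and
$$n_k\xi^{(k)}\ge(1-\beta)\{(n_k-n_{kk})+(n_k'-n_{kk})\}.$$
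This gives $n_k'\ge n_{kk}\ge(1-2\beta)n_k$. Summing over $k$ gives $np_{\max}\xi\ge2(1-\beta)|S|$.

It remains to bound $H$. Let $\bar h_l$ be the mean of $\mu_{k(i)}-\mu_l$ over $C_l'$. Then $h_l-\bar h_l$ is the mean of $r_i$ over $C_l'$, so
$$H\le2\|P'R\|_F^2+2\sum_ln_l'\|\bar h_l\|^2.$$
The sum $V_l=\sum_{i\in C_l'}\|\mu_{k(i)}-\mu_l\|^2$ has at most $\beta n_l'$ nonzero terms. By Cauchy–Schwarz, $n_l'\|\bar h_l\|^2\le\beta V_l$. Since $\|F\|_F^2=\sum_l(V_l-n_l'\|\bar h_l\|^2)$,
$$\sum_ln_l'\|\bar h_l\|^2\le\frac\beta{1-\beta}\|F\|_F^2\le2\xi_0\|F\|_F^2 .$$
The matrix $F$ has rank at most $K$, so
$$2|\langle F,R\rangle|\le2\sqrt K\|F\|_F\|R\|\le\|F\|_F^2/2+2K\|R\|^2.$$
As $\xi_0\le2\beta<1$, (A.1) yields $\|F\|_F^2\le2\tau+(4K+2)\|R\|^2$. Therefore $H\le\xi_0\{8\tau+(16K+10)\|R\|^2\}\le H_0$. □

**Condition (4) for Gaussians.** Write $y=\Sigma^{1/2}g$ with $g$ standard Gaussian. The first expectation in (4) is at most $\sqrt2$. For the second, choose coordinates for $g$ such that $\langle y,u\rangle=s g_1$ with $s\ge s_0$, and $\langle y,v\rangle^2\le(g_1^2+g_2^2)/4$. Given $g_1$, the expectation of $(1+\|y\|/\sqrt d)e^{\langle y,v\rangle^2}$ is $O\{(1+|g_1|)e^{g_1^2/4}\}$. Its product with the density of $g_1$ is bounded, and $g_1$ ranges over an interval of length at most $|I|/s_0$.

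**Preparation for Theorem 2.** Below, $\lesssim$ hides absolute constants. The symbol $C''$ denotes constants depending only on $\gamma$ and $\pi_0$, and not on $C'$. Put
$$\Lambda=d\log n,\qquad\eta=e^{-\Delta^2/1600},\qquad t_0=\max(1/n,\alpha_\Delta),$$
$$\psi_t(x,r)=\min(1,t/|x|)\,\mathbb 1\{|x|\le t(1+r)\}.$$
The function $\psi_t$ is nondecreasing in $t$. Note that $K\le1/\pi_0$. By taking $C$ and then $C'$ large, we may assume that $\Delta$ and $n$ are large, that $L\le\eta^{-1/2}$, and that
$$\eta,\ \Lambda/n,\ \tau/n\ \le\ c_0(\gamma\pi_0)^5\tag{A.2}$$
for an absolute constant $c_0$ as small as we wish.

**Lemma 4.** *With probability at least $1-1/n$, for all $k$, all unit vectors $a,u,v$, all $s\in\mathbb R$ and all $t\ge t_0$,*
$$\sum_{i:\,c(i)=k}\langle y_i,v\rangle^2\lesssim n_k^\circ,\qquad\sum_{i:\,\langle y_i,a\rangle\ge\Delta/10}\langle y_i,v\rangle^2\lesssim n\eta+\Lambda,$$
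$$\sum_{i:\,\langle y_i,a\rangle\ge\Delta/10}\psi_t(\langle y_i,u\rangle-s,\|y_i\|)\langle y_i,v\rangle^2\lesssim n\eta t+\Lambda .$$

**Proof.** Let $W_i\in[0,1]$ be a fixed function of $y_i$. By convexity,
$$\mathbb Ee^{W_i\langle y_i,v\rangle^2/2}\le1+\mathbb E[W_ie^{\langle y_i,v\rangle^2/2}].$$
Apply the exponential Markov inequality on a $1/4$-net of the sphere with at most $9^d$ points, and take a union bound. For any fixed family of $n^{O(d)}$ choices of $(W_i)$, with probability at least $1-1/n$, every member satisfies
$$\sup_v\sum_iW_i\langle y_i,v\rangle^2\lesssim\sup_v\sum_i\mathbb E[W_ie^{\langle y_i,v\rangle^2/2}]+\Lambda.\tag{A.3}$$
We include three kinds of weights in the family.

The weights $W_i=\mathbb 1\{c(i)=k\}$ give the first claim. In particular $\|y_i\|\le n$ for all $i$.

For the second claim, move $a$ to an $n^{-2}$-net of the sphere and lower the threshold to $\Delta/20$. This can only increase the sum. The claim follows from (4), (A.3) and
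$$\mathbb 1\{\langle y,a\rangle\ge\Delta/20\}\,e^{\langle y,v\rangle^2/2}\le\tfrac12\eta^2\big(e^{\langle y,a\rangle^2}+e^{\langle y,v\rangle^2}\big).\tag{A.4}$$

The third claim follows from the second if $t\ge1/4$, so let $t<1/4$. The sum vanishes if $|s|>2n+1$. Otherwise treat $a$ as before, move $u$ to the net, and round $s$ to a multiple of $1/n$. This changes $x=\langle y_i,u\rangle-s$ to some $x'$ with $|x'|\le|x|+2t$, so $\psi_t(x,r)\le\psi_{3t}(x',r)$. Round $3t$ up to a multiple of $1/n$. We are left with $n^{O(d)}$ weights, each with width parameter in $[t_0,1]$ and at most four times the original one.

By (A.3) and (A.4), it now suffices to prove that for $t\in[t_0,1]$,
$$E:=\mathbb E\big[\psi_t(\langle y_i,u\rangle-s,\|y_i\|)e^{\langle y_i,v\rangle^2}\big]\lesssim t/\eta .$$
We use two pointwise bounds:
$$\psi_t(x,r)\le\Big(1+\frac r{\sqrt d}\Big)\min\Big(1,\frac t{|x|},\frac{t^2\sqrt d}{x^2}\Big),\qquad\psi_t(x,r)\le t+\min\Big(1,\frac t{|x|}\Big)\mathbb 1\{|x|\le1\}.$$
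The first minimum has integral $t(4+\log d)$ over $\mathbb R$. The second has integral $2t\{1+\log(1/t)\}$ over $[-1,1]$. Hence (4) gives
$$E\lesssim Lt\,[1+\min\{\log d,\log(1/t)\}].$$
The last minimum is at most $\eta^{-1/2}$, by the definition of $\alpha_\Delta$. Since $L\le\eta^{-1/2}$, we are done. □

The rest of the argument is deterministic, on the event of Lemma 4. Call a numbered clustering *regular* if

- $n_k\ge n_k^\circ/2$ and $\|\mu_k-m_k\|\le\Delta/100$ for all $k$;
- $x_{i,c(i)}\ge-1$ whenever $c(i)\ne k(i)$.

Then $\Delta_{kl}\ge0.98\Delta$. Put $a_{kl}=(\mu_l-\mu_k)/\Delta_{kl}$, so that $x_{il}=\Delta_{kl}/2-\langle r_i,a_{kl}\rangle$. Let $T_{kl}=\{i\in C_k:\langle r_i,a_{kl}\rangle\ge\Delta_{kl}/8\}$.

**Lemma 5.** *For a regular clustering, all $k\ne l$, all unit $v$ and all $t\in[t_0,1]$,*
$$\sum_{i\in C_k}\langle r_i,v\rangle^2\lesssim n_k,\qquad\sum_{i\in T_{kl}}\langle r_i,v\rangle^2\lesssim K(n\eta+\Lambda),\tag{A.5}$$
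$$\sum_{i\in T_{kl}}\psi_t(x_{il},\|r_i\|)\langle r_i,v\rangle^2\lesssim K(n\eta t+\Lambda),\tag{A.6}$$
$$\#\{i\in C_k:|x_{il}|\le t\}\lesssim K(n\eta t+\Lambda)/\Delta_{kl}^2.\tag{A.7}$$

**Proof.** Let $i\in C_k$ and $c=c(i)$, so that $r_i-y_i=m_c-\mu_k$.

If $c\ne k$, put $a=a_{ck}$. Regularity gives $\langle z_i-\mu_c,a\rangle\ge\Delta_{ck}/2-1$, and so $\langle y_i,a\rangle\ge\Delta_{ck}/2-\Delta/50$. Both $\|m_c-\mu_k\|$ and $\|m_c-m_k\|$ are at most $\Delta_{ck}+\Delta/50\le3\langle y_i,a\rangle$.

If $c=k$ and $i\in T_{kl}$, put $a=a_{kl}$. Then $\langle y_i,a\rangle\ge\Delta_{kl}/8-\Delta/100$.

In both cases $\langle y_i,a\rangle\ge\Delta/10$ and $\|r_i-y_i\|\le3\langle y_i,a\rangle$. Therefore
$$\|r_i\|\le4\|y_i\|,\qquad\langle r_i,v\rangle^2\le2\langle y_i,v\rangle^2+18\langle y_i,a\rangle^2.$$
Also $x_{il}=s-\langle y_i,a_{kl}\rangle$, where $s$ and $a$ depend only on $(c,k,l)$. Apply Lemma 4 for each $c$, with $4t$ in place of $t$. This gives (A.6) and the second part of (A.5).

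For the first part, use $\sum_{C_k}\langle r_i,v\rangle^2\le\sum_{C_k}\langle z_i-m_k,v\rangle^2$. The terms with $c=k$ contribute $O(n_k^\circ)$. By the same argument as above, the others contribute $O\{K(n\eta+\Lambda)\}$, which is $O(n_k)$ by (A.2).

Finally, the points counted in (A.7) lie in $T_{kl}$ and have $\psi_t=1$. So (A.7) follows from (A.6) with $v=a_{kl}$. □

**Proof of Theorem 2.**

*Step 1: the starting point.* Consider any regular clustering. By (A.5), $\|R\|^2\lesssim n$, so $(\|R\|^2+n)/n_k\le\Delta_{kl}^2/4$. With $\theta=n$, the $(i,l)$ term in $\xi_2$ is at most
$$\big(2\Delta_{kl}\langle r_i,a_{kl}\rangle-\Delta_{kl}^2/4\big)_+\le4\langle r_i,a_{kl}\rangle^2\,\mathbb 1\{i\in T_{kl}\}.$$
By (A.5) and (A.2),
$$\xi_0\lesssim\tau/n+K^3(\eta+\Lambda/n)\lesssim c_0\gamma^2\pi_0^2.$$
Also $H_0\lesssim\xi_0n/\pi_0$. For small $c_0$ we conclude that
$$\beta\le1/4,\qquad\nu_k\ge n_k/2\ge\pi_0n/4,\qquad H_0\le\gamma^2\nu.\tag{A.8}$$

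*Step 2: $X$ is regular.* By Lemma 4, the centers of $X^\circ$ are within $O(1)$ of the $m_k$, so $X^\circ$ is regular. Apply Step 1 and Lemma 2 to $X^\circ$, with slack $n/C'$ and competitor $X$. After renumbering, $n_k\ge n_k^\circ/2$, and each center of $X$ is within 1 of the corresponding center of $X^\circ$. Since $\kappa\le1$, $X$ is regular.

Thus (A.8) holds for $X$, and Theorem 1 applies. As $B\le1$, we may now assume $\alpha\le1/C'$.

*Step 3: the halving continues.* By (A.8), the initial $\rho$ is at most $\gamma$. Let $\alpha\le\rho\le\gamma$ and $t=\rho/\gamma$. Then $t\in[t_0,1]$ and $x_{il}\ge-t$. We have $q_{il}=\Delta_{kl}(2\gamma x_{il}-\rho)$, so
$$u_{il}\ge\Delta_{kl}\max(\gamma x_{il},\rho)=\rho\Delta_{kl}\max(1,|x_{il}|/t).$$
An active pair has $|x_{il}|\le t(1+\|r_i\|)$, and hence $1/u_{il}\le\psi_t(x_{il},\|r_i\|)/(\rho\Delta_{kl})$. We use this for $i\in T_{kl}$. For $i\notin T_{kl}$ we use $u_{il}\ge3\gamma\Delta_{kl}^2/8$.

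Let $h_1,\dots,h_K$ be any vectors with $\sum_k\nu_k\|h_k\|^2=1$. By (A.5) and (A.6),
$$\sum_{\text{active}}\frac{\langle r_i,h_l-h_k\rangle^2}{u_{il}}\lesssim\sum_{k\ne l}\|h_l-h_k\|^2\Big\{\frac{n_k}{\gamma\Delta^2}+\frac{K(n\eta t+\Lambda)}\rho\Big\}.$$
By (A.8), $\sum_{k\ne l}n_k\|h_l-h_k\|^2\lesssim1/\pi_0$ and $\sum_{k\ne l}\|h_l-h_k\|^2\lesssim1/(\pi_0^2n)$. Therefore
$$\lambda(\rho)\lesssim\frac1{\gamma\pi_0\Delta^2}+\pi_0^{-3}\Big(\frac\eta\gamma+\frac\alpha\rho\Big).$$

Next, $u_{il}-q_{il}=2\Delta_{kl}(\rho-\gamma x_{il})_+\le4\rho\Delta_{kl}\mathbb 1\{|x_{il}|\le t\}$. So (A.7) gives
$$\frac{b(\rho)}{\nu\rho^2}\lesssim\pi_0^{-4}\Big(\frac\eta\gamma+\frac\alpha\rho\Big).$$

For $\rho\ge C''\alpha$ we obtain $\lambda(\rho)\le1/8$ and $b(\rho)\le\nu\rho^2/32$. If also $\nu\rho^2\ge8\gamma\tau$, then the left side of (3) is at most $5\nu\rho^2/32$ and the right side is at least $6\nu\rho^2/32$. Hence the procedure stops only when $\nu\rho^2<8\gamma\tau$, or $\rho<C''\alpha$, or $\rho\le1/n$. In each case
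$$\hat H\le8\gamma\tau+C''n\alpha^2.\tag{A.9}$$

*Step 4: counting.* Since $\kappa\le\alpha$, (A.7) gives
$$\#\{i:g_i\le s\}\le C''ns\quad(s\ge\alpha),\qquad\sum_i(-g_i)_+\le C''n\alpha^2.\tag{A.10}$$
Define $N_+$ like $N$, but from the numbers $(g_i)_+$. Then $N_+(s)\le N(s)\le N_+(s+C''n\alpha^2)$.

For $s,E\ge0$ we have
$$N_+(s+E)\le N_+(s)+1+C''n\alpha+E/\alpha .$$
Indeed, the terms counted on the left after the first $N_+(s)+1$ sum to at most $E$, and at most $C''n\alpha$ of them are below $\alpha$. Also $N_+\{(1+8\gamma)\tau\}\le(1+8\gamma)\{N_+(\tau)+1\}$, because the running averages of a sorted sequence are nondecreasing. Together with (A.9) and $n\alpha\ge1$, these give
$$nB(\tau)\le(1+8\gamma)N_+(\tau)+C''n\alpha .$$

Finally take $s=\max(\alpha,\sqrt{\tau/n})$ in (A.10). It yields $N_+(\tau)\le C''ns+\tau/s\le C''ns$. At $\tau=0$ this proves $B(0)\le C'\alpha$. In general it shows that $N_+(\tau)\le n_{\min}/2$ when $C'$ is large. The lower bound in Theorem 1 then gives $N_+(\tau)\le n\operatorname{rad}(\tau)$. □

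**Proof of Proposition 1.** Write $z_i=(\zeta_i,\tilde z_i)\in\mathbb R\times\mathbb R^{d-1}$, before centering, and let $\mu=\mathbb E|\zeta_i|\in[\Delta/2,\Delta/2+1]$. The centers of $X_0$ are $(\pm\mu,0)+O_P(\sqrt{d/n})$.

The $\tilde z_i$ are independent of $X_0$. Separating point $i$ from the rest of a cluster shows that the inner product of $\tilde z_i$ with the mean of the $\tilde z_j$ over either cluster is
$$O_P\Big(\frac{d+\log n}n+\sqrt{\frac{(d+\log n)\log n}n}\Big)=o_P(1),$$
uniformly in $i$. Hence
$$\max_i\big|g_i-4\mu|\zeta_i|\big|=o_P(1).\tag{A.11}$$

*The new bound.* By (A.11), $X_0$ is $o_P(1)$-stationary. It assigns each point to the nearer component mean, so $\mathcal D(X_0)\le\sum_i\|y_i\|^2=\mathcal D(X^\circ)+O_P(d)$. Condition on the component labels, scale the data by $1/2$, and apply Theorem 2 with $\pi_0=1/3$.

*The spectral bound.* For $K=2$, $\mathcal D^*$ is the least sum of squared distances to a line. Using the line through the two centers and (A.11),
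$$\mathcal D(X_0)-\mathcal D^*\ge\sum_i\langle r_i,a_{12}\rangle^2=n\{\operatorname{Var}|\zeta_1|+o_P(1)\}.$$
The variance tends to 1 as $\Delta\to\infty$. Also $\sigma_1\lesssim n\Delta^2$ with probability tending to 1. So $\delta\ge c/\Delta^2$.

*The SDP bound.* Split the positive cluster $C_1$ at $\zeta=\mu$, and let $P_+$ be the projection of the resulting 3-clustering. By the law of large numbers, with probability tending to 1 this lowers the cost by $\Gamma\ge c_1n$, where $c_1>0$ is absolute.

Let $T=\{i:0<\zeta_i\le c_2/\Delta\}$ and $m=|T|$, with $c_2$ a small absolute constant. With probability tending to 1, $g_i\le2\Gamma/n$ on $T$ and $m/n\ge4e^{-\Delta^2/7}$.

Put $f_1=\mathbf 1_{C_1}-\frac12\mathbf 1_T$, $f_2=\mathbf 1_{C_2}+\frac12\mathbf 1_T$, $\tilde n_k=\mathbf 1^\top f_k$ and $Y_0=\sum_kf_kf_k^\top/\tilde n_k$. Then
$$\operatorname{tr}Y_0=2-s,\qquad s=\frac m4\Big(\frac1{\tilde n_1}+\frac1{\tilde n_2}\Big)\in[m/n,1].$$
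The cost $\operatorname{tr}(I-Y_0)ZZ^\top$ equals $\sum_k\min_z\sum_if_{ki}\|z_i-z\|^2$. This is at most $\mathcal D(X_0)+\frac12\sum_Tg_i\le\mathcal D(X_0)+s\Gamma$.

It follows that $Y=(Y_0+sP_+)/(1+s)$ lies in $\mathcal X$ and has cost at most $\mathcal D(X_0)$. Since $\operatorname{tr}PP_+=2$,
$$\xi_{SDP}\ge\frac{2-\operatorname{tr}PY_0}{1+s}=\frac{mn}{2(1+s)\,n_1\tilde n_2}\ge\frac m{4n_1}.$$
Thus $\xi_{SDP}\,p_{\max}\ge m/(4n)\ge e^{-\Delta^2/7}$. □

**Proof of Theorem 3.** Keep the preceding notation and let $t=\exp(-e^{\Delta^2/7})$. For each $\zeta$ we define a law $A_\zeta$ on $\mathbb R$. It is standard normal unless $t\le|\zeta|\le1$. In that range put $a=2|\zeta|/t$ and $p=3/(14a^2)$. Let $A_\zeta$ be the mixture of

- the uniform law on $[-2a,-a]\cup[a,2a]$, with weight $p$;
- the uniform law on $[-b,b]$, where $b^2=3/\{2(1-p)\}$, with weight $1-p$.

Every $A_\zeta$ is symmetric with variance 1.

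Under $\mathbb P_1$, first draw $v$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. Then draw the points independently. The coordinate $\zeta_i$ has its original law, $\omega_i=\langle\tilde z_i,v\rangle$ has law $A_{\zeta_i}$, and the part of $\tilde z_i$ orthogonal to $v$ is an independent standard Gaussian.

(i) The density of $\zeta$ on $[-1,1]$ is at least $f_0=e^{-\Delta^2/8}/(2\sqrt{2\pi})$. By the symmetry of $A_\zeta$,
$$\mathbb E|\zeta+t\omega|-\mu=\mathbb E(t|\omega|-|\zeta|)_+\ge2f_0\int_t^1\frac{3t^2}{56\zeta^2}\,\zeta\,d\zeta=\frac3{28}f_0t^2\log\frac1t .$$

Let $X_1$ split the points by the sign of $\zeta_i+t\omega_i$. Using the centers $\pm\mu(1,tv)$,
$$\mathcal D(X_1)\le\sum_i\|z_i\|^2-2\mu\sum_i|\zeta_i+t\omega_i|+n\mu^2(1+t^2).$$
Given $v$ and the $\zeta_i$, the $\tilde z_i$ are independent and centered, with identity covariance. Since $d=o(n)$, it follows that $\mathcal D(X_0)=\sum_i\|z_i\|^2-n\mu^2+o_P(n)$. Therefore
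$$\frac{\mathcal D(X_1)-\mathcal D(X_0)}n\le\mu t^2\Big(\mu-\frac3{14}f_0e^{\Delta^2/7}\Big)+o_P(1),$$
and the constant term is negative for large $\Delta$.

The probability that a point has different labels in $X_0$ and $X_1$ is at most $1/2$, by symmetry. It is at least $0.3f_0t$, as one sees by taking $|\zeta|<t$ and $|\omega|\ge1$ with opposite signs. For large $\Delta$ this exceeds $\exp(-e^{\Delta^2/6})$. The law of large numbers gives (i).

(ii) Expand the density of $A_\zeta$ relative to the standard normal law in orthonormal Hermite polynomials. The first three moments agree, so the expansion is $1+\sum_{j\ge4}c_j(\zeta)\mathrm{He}_j$. The modified laws have uniformly bounded densities and supports. Hence the numbers $\chi_j=\mathbb Ec_j(\zeta)^2$ have a finite sum $\chi=\sum_{j\ge4}\chi_j$, which depends only on $\Delta$. Set $\chi_0=1$ and $\chi_1=\chi_2=\chi_3=0$.

Let $\mathcal L$ be the projection of $d\mathbb P_1/d\mathbb P_0$, in $L^2(\mathbb P_0)$, on the functions that are polynomials of degree at most $J$ in $(\tilde z_i)$ with coefficients depending on $(\zeta_i)$. For standard Gaussian $\tilde z$,
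$$\mathbb E\,\mathrm{He}_j(\langle\tilde z,v\rangle)\,\mathrm{He}_{j'}(\langle\tilde z,v'\rangle)=\mathbb 1\{j=j'\}\langle v,v'\rangle^j .$$
So, with $v'$ an independent copy of $v$,
$$\|\mathcal L\|^2=\mathbb E_{v,v'}\sum_{j_1+\dots+j_n\le J}\ \prod_i\chi_{j_i}\langle v,v'\rangle^{j_i}.$$

Group the terms by the number $m\le J/4$ of nonzero indices. Comparison of Rademacher and Gaussian moments gives $\mathbb E\langle v,v'\rangle^{4m}\le\{4m/(d-1)\}^{2m}$. Thus
$$\|\mathcal L-1\|^2\le\sum_{1\le m\le J/4}\binom nm\chi^m\Big(\frac{4m}{d-1}\Big)^{2m}\le\sum_{m\ge1}\Big(\frac{4e\chi nJ}{(d-1)^2}\Big)^m=o(1).$$
Finally, $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\mathcal L-1)(f-\mathbb E_0f)]$, and Cauchy–Schwarz gives (ii). □
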